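# ON PACKING WITHOUT SPURIOUS LOCAL MINIMIZERS UNDER A RANK CONDITION, WITH AN APPLICATION TO NOWHERE-ZERO FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Molecules are commonly packed by local minimization of an overlap penalty, which may have spurious local minimizers at arbitrarily low density. We show that, below an explicit density, this defect can be removed by replacing each penalty term with a periodic Newtonian potential. The general problem is to find $X\in\mathbb R^{n\times d}$ such that $X^Ta_e$ avoids a closed periodic set $A_e$, for finitely many indices $e$. Suppose that, in every nonempty subfamily, the densities of the sets add up to less than the rank of the vectors. We then construct a bounded smooth function whose Hessian has a uniformly negative eigenvalue at every point that is not a solution. Hence a solution exists, and cubic regularization reaches one in finitely many iterations from any initial point. Existence may fail if equality is allowed in the condition. The result covers translates of arbitrary compact bodies. For balls in a cube of fixed dimension, it applies at volume fractions below $2^{1-d}$ times a boundary factor, and the number of iterations is polynomial in the number of balls and in the inverses of the smallest radius and of the density margin. Applied to graphs, the same theorem shows that every $k$-edge-connected graph, $k\ge3$, has flow index less than $2+4/(k-2)$. In particular, edge-connectivity $4p+2$ guarantees a circular $(2+1/p)$-flow. The best previous bound known to us is $6p$, and known counterexamples show that $4p+2$ is optimal for $p\ge5$.

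**Key words.** Packing, nonconvex optimization, second-order stationarity, regularization, complexity, nowhere-zero flows.

**AMS subject classifications.** 90C26, 90C60, 65K05, 52C17, 05C21.

## 1. Introduction.

This paper is concerned with conditions under which a local optimization method is certain to solve a packing problem. Birgin and Martínez [5] developed regularization and active-set methods with worst-case complexity bounds. They identified as their main interest the package Packmol [21], which places molecules in a region by minimizing a sum of overlap penalties. Their bounds count the work needed to reach an approximate stationary point. In the application, however, one needs a configuration without overlaps, that is, a global minimizer. Even two molecules in an arbitrarily large box can be trapped at a local minimizer with overlap.

We close this gap, in an explicit range of densities, by changing the objective function. Let $\phi\ge0$ be a periodic penalty with mean $\mu$. In place of $\phi$ we use the periodic solution $u$ of $\Delta u=\mu-\phi$. The Laplacian of $u$ is markedly negative where the constraint is violated, and it never exceeds $\mu$. With suitable weights, the negative curvature of a single violated constraint outweighs the positive curvature of all the others together. Such weights exist under a rank condition: the densities of any nonempty family of forbidden sets must add up to less than the rank of the linear forms involved. Under this condition every second-order stationary point is a solution, and a second-order complexity bound becomes a bound for solving the problem exactly.

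For translates of one body in a bounded region, the condition allows twice the density that the usual volume argument guarantees for insertion one at a time. For balls of different sizes in a cube, it holds below the volume fraction $2^{1-d}$, up to a boundary factor. This is the density of the Minkowski–Hlawka bound, and it equals $1/4$ in three dimensions.

The rank condition is not specific to packing, and it has a consequence in graph theory. Jaeger [13] conjectured that every $4p$-edge-connected graph has a circular $(2+1/p)$-flow. Thomassen [26] proved that some edge-connectivity depending only on $p$ suffices. Lovász, Thomassen, Wu, and Zhang [19] reduced it to $6p$, which is the best general bound known to us. Han, Li, Wu, and Zhang [11] disproved the conjecture and, for $p\ge5$, found $(4p+1)$-edge-connected counterexamples. We prove that $4p+2$ suffices, which determines the threshold for every $p\ge5$. The same inequality yields the 6-flow theorem of Seymour [24], the 4-flow theorem of Jaeger [12], and the 3-flow theorem for 6-edge-connected graphs [19].

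The ingredients of the argument have separate histories. Deducing instability from the sign of a Laplacian goes back to Earnshaw's theorem, and it was used for interaction energies in [1]. Grover [10] used a discrete Laplacian identity to compare local optima with the average cost. Local search on a modified objective was studied in [15]. Second-order conditions for sums of periodic pair functions are central to the study of synchronization [18]. The scaling in Lemma 2.2 is a form of the radial isotropic position of Barthe [3] and Forster [8], obtained here from a regularized functional as in [23]. A normalization followed by an extremal argument also underlies Ball's plank theorem [2]. The closest existence results that we know are the sum-set inequality on the torus [20] and a theorem of Karasev and Petrov [14]. The latter packs translates of finite subsets of a field by the polynomial method, with the same gain of a factor two. These two results concern neither stationary points nor general rank conditions. For global optimization approaches to packing, see [4].

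Section 2 constructs the objective function and proves the main theorem. Section 3 derives the complexity of a regularization method. Section 4 treats packing, and Section 5 treats flows and colorings. Section 6 discusses limitations and open questions.

**Notation.** $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix; $\mathbf e_i$ is a canonical basis vector; $\lambda_1(H)$ is the smallest eigenvalue of $H$; $\#F$ is the cardinality of $F$; $Q_\delta=[-\delta,\delta]^d$; and $[t]_+=\max\{t,0\}$. A set or function on $\mathbb R^d$ is *periodic* if it is invariant under translations by $\mathbb Z^d$. Means are taken over $[0,1)^d$, and $\operatorname{dens}(A)$ is the mean of the indicator function of $A$.

## 2. An objective function without spurious second-order points.

Let $E$ be a finite nonempty set. For each $e\in E$, let $a_e\in\mathbb R^n$ and let $A_e\subseteq\mathbb R^d$ be closed and periodic. We study the problem

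$$\text{Find } X\in\mathbb R^{n\times d}\text{ such that } X^Ta_e\notin A_e\text{ for all } e\in E. \tag{1}$$

In packing, the rows of $X$ are the positions of the bodies, $a_e=\mathbf e_i-\mathbf e_j$, and $A_e$ is the set of relative positions at which bodies $i$ and $j$ meet. For $F\subseteq E$, let $\operatorname{rk}(F)$ be the dimension of the span of $\{a_e\mid e\in F\}$.

**Assumption A1.** *For every nonempty $F\subseteq E$,*

$$\sum_{e\in F}\operatorname{dens}(A_e)<\operatorname{rk}(F). \tag{2}$$

In particular, every $a_e$ is nonzero. A union bound would require the sum of all the densities to be less than one, whereas (2) allows it to approach $n$.

A *penalty of order $M$* for a periodic set $A$ is a real trigonometric polynomial

$$\phi(y)=\sum_{\xi\in\mathbb Z^d,\ \|\xi\|_\infty<M}\hat\phi(\xi)\exp(2\pi\mathrm i\,\xi^Ty)$$

such that $\phi\ge0$ everywhere and $\phi\ge1$ on $A$. The first lemma provides penalties with small mean.

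**Lemma 2.1.** *Let $A$ be periodic, $\delta>0$, and $\beta\in(0,1)$. Let $\chi\ge0$ be bounded, measurable, and periodic, with mean $\bar\chi$ and with $\chi\ge1$ on $A+Q_\delta$. For every integer $M\ge d/(2\beta\delta)$, there is a penalty of order $M$ for $A$ with mean $\bar\chi/(1-\beta)$.*

*Proof.* The Fejér kernel $W(t)=M^{-1}(\sin \pi Mt/\sin\pi t)^2$ is a nonnegative trigonometric polynomial of degree $M-1$ and mean one. For $0<|t|\le1/2$ it satisfies $W(t)\le1/(4Mt^2)$. Hence its integral over $\{\delta<|t|\le1/2\}$ is at most $1/(2M\delta)\le\beta/d$. It follows that $\prod_{j=1}^dW(t_j)$ has integral at least $1-\beta$ over $Q_\delta\cap Q_{1/2}$. The function

$$\phi(y)=\frac1{1-\beta}\int_{Q_{1/2}}\chi(y-t)\prod_{j=1}^dW(t_j)\,dt$$

therefore has the required properties. ∎

The second lemma converts the rank condition into a matrix inequality. It is essentially known [3, 8, 23], and we prove it in the form needed here.

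**Lemma 2.2.** *Let $\mu_e\ge0$ satisfy $\sum_{e\in F}\mu_e<\operatorname{rk}(F)$ for every nonempty $F\subseteq E$. Then there is a symmetric positive definite matrix $T$ such that*

$$\sum_{e\in E}\mu_e\frac{(Ta_e)(Ta_e)^T}{\|Ta_e\|^2}\prec I. \tag{3}$$

*Proof.* For symmetric positive definite $C$, define

$$\Psi(C)=\log\det C-\sum_{e\in E}\mu_e\log(a_e^TCa_e)-\operatorname{tr}C.$$

We first show that $\Psi$ attains its supremum. Take a maximizing sequence, and denote the eigenvalues of its general term $C$ by $\gamma_1\ge\dots\ge\gamma_n>0$. Passing to a subsequence, we may assume that corresponding orthonormal eigenvectors converge to $v_1,\dots,v_n$. Let $j(e)$ be the least $j$ such that $a_e^Tv_j\ne0$. There is $c>0$ such that, far enough along the sequence, $a_e^TCa_e\ge c\,\gamma_{j(e)}$ for all $e$.

The vectors $a_e$ with $j(e)\ge j$ lie in the span of $v_j,\dots,v_n$. Thus, by hypothesis,

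$$\sigma_j:=n-j+1-\sum_{e:\,j(e)\ge j}\mu_e>0,\qquad j=1,\dots,n.$$

Put $\sigma_{n+1}=0$. For a constant $c'$, we obtain

$$\begin{aligned}\Psi(C)&\le c'-\gamma_1+\sum_{j=1}^n(\sigma_j-\sigma_{j+1})\log\gamma_j\\&=c'-\gamma_1+\sigma_1\log\gamma_1-\sum_{j=2}^n\sigma_j\log\frac{\gamma_{j-1}}{\gamma_j}.\end{aligned}$$

The left-hand side is bounded below along the sequence. Hence $\gamma_1$ stays in a compact subset of $(0,\infty)$, and all the ratios $\gamma_{j-1}/\gamma_j$ are bounded. A subsequence therefore converges to a positive definite maximizer $C$.

At this maximizer the gradient vanishes:

$$C^{-1}-\sum_{e\in E}\mu_e\frac{a_ea_e^T}{a_e^TCa_e}-I=0.$$

Multiplying on both sides by $T=C^{1/2}$ shows that the left-hand side of (3) equals $I-C$. ∎

The substitution $X=TY$ turns (1) into the same problem with $Ta_e$ in place of $a_e$. The next assumption describes the problem after this scaling.

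**Assumption A2.** *For each $e\in E$, the vector $a_e$ is nonzero and $\phi_e$ is a penalty of order $M$ for $A_e$ with mean $\mu_e$. Moreover, for some $\theta\in(0,1)$,*

$$\sum_{e\in E}\mu_e\frac{a_ea_e^T}{\|a_e\|^2}\preceq\theta I. \tag{4}$$

Under Assumption A2, define the real functions

$$u_e(y)=\sum_{\xi\ne0}\frac{\hat\phi_e(\xi)}{4\pi^2\|\xi\|^2}\exp(2\pi\mathrm i\,\xi^Ty),\qquad f(X)=\sum_{e\in E}\frac{u_e(X^Ta_e)}{\|a_e\|^2}. \tag{5}$$

The sums are finite, $f$ is bounded, and termwise differentiation gives

$$\Delta u_e=\mu_e-\phi_e. \tag{6}$$

We write $g(X)$ and $H(X)$ for the gradient and Hessian of $f$ with respect to its $nd$ variables.

**Theorem 2.1.** *Suppose that Assumption A2 holds. Then, for every $X\in\mathbb R^{n\times d}$ and every $e\in E$,*

$$\phi_e(X^Ta_e)\le\theta-d\,\lambda_1(H(X)). \tag{7}$$

*Consequently, every $X$ such that $\lambda_1(H(X))>-(1-\theta)/d$ solves (1). In particular, so does every second-order stationary point of $f$.*

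*Proof.* Fix $e$ and put $z=a_e/\|a_e\|$. The matrices $S_j=z\mathbf e_j^T$, $j=1,\dots,d$, have unit norm. For every $h\in E$,

$$(X+tS_j)^Ta_h=X^Ta_h+t(z^Ta_h)\mathbf e_j.$$

Adding the second derivatives of $f$ along these $d$ directions and using (6), we get

$$d\,\lambda_1(H(X))\le\sum_{j=1}^d\langle S_j,H(X)S_j\rangle=\sum_{h\in E}\frac{(z^Ta_h)^2}{\|a_h\|^2}\big(\mu_h-\phi_h(X^Ta_h)\big).$$

By (4), the terms containing $\mu_h$ add up to at most $\theta$. All the $\phi_h$ are nonnegative, and the coefficient for $h=e$ equals one. This proves (7). If $\lambda_1(H(X))>-(1-\theta)/d$, then $\phi_e(X^Ta_e)<1$, so $X^Ta_e\notin A_e$. ∎

**Theorem 2.2.** *Suppose that Assumption A1 holds. Then, after a nonsingular linear change of variables, there are penalties for which Assumption A2 holds. Moreover, problem (1) has a solution.*

*Proof.* Since $A_e$ is closed, $\operatorname{dens}(A_e+Q_\delta)\to\operatorname{dens}(A_e)$ as $\delta\to0$. For small $\delta$ and $\beta$, the numbers $\mu_e=\operatorname{dens}(A_e+Q_\delta)/(1-\beta)$ therefore satisfy the hypothesis of Lemma 2.2. Lemma 2.1 gives penalties with these means, and Lemma 2.2 gives a change of variables after which (4) holds.

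Now let $0<\varepsilon<(1-\theta)/d$. Since $f$ is bounded, $f(X)+\frac\varepsilon2\|X\|^2$ has a global minimizer. At that point $\lambda_1(H(X))\ge-\varepsilon$, and Theorem 2.1 applies. ∎

The right-hand side of (2) cannot be multiplied by any constant larger than one. In fact, not even equality can be allowed.

**Proposition 2.1.** *For all $n\ge2$ and $d\ge1$, there is an instance of (1) that has no solution and satisfies (2) with $\le$ in place of $<$.*

*Proof.* For $1\le i<j\le n$, take $a_{ij}=\mathbf e_i-\mathbf e_j$ and $A_{ij}=\{y\mid\operatorname{dist}(y_1,\mathbb Z)\le1/n\}$, which has density $2/n$. Regard $F$ as a graph on $\{1,\dots,n\}$. A component with $h$ vertices contributes $h-1$ to the rank, and at most $h(h-1)/n\le h-1$ to the sum of the densities. There is no solution because, among $n$ points on a circle of length one, two are at distance at most $1/n$. ∎

## 3. Regularization and complexity.

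Theorem 2.1 applies to any method that finds approximate second-order stationary points. We use cubic regularization [6, 22] with the cubic descent test employed in [5]. The analysis is the usual one. What Theorem 2.1 adds is that the method stops at an exact solution of (1), so no tolerance appears in the bound.

**Algorithm 3.1.** *Choose $X^0\in\mathbb R^{n\times d}$, $\alpha>0$, and $\rho_{\min}>0$. Set $k\leftarrow0$.*

**Step 1.** *If $\phi_e((X^k)^Ta_e)<1$ for all $e\in E$, stop. Otherwise, set $\rho\leftarrow\rho_{\min}$.*

**Step 2.** *Compute a global minimizer $S\in\mathbb R^{n\times d}$ of*

$$\langle g(X^k),S\rangle+\tfrac12\langle S,H(X^k)S\rangle+\rho\|S\|^3. \tag{8}$$

**Step 3.** *If*

$$f(X^k+S)\le f(X^k)-\alpha\|S\|^3, \tag{9}$$

*define $X^{k+1}=X^k+S$, set $k\leftarrow k+1$, and go to Step 1. Otherwise, set $\rho\leftarrow2\rho$ and go to Step 2.*

The subproblem (8) is unconstrained, and its global minimization is tractable [6, 22]. This will remain so for packing in a box, because the walls will be among the sets $A_e$. By contrast, finding an approximate stationary point of a cubic model over a box is CLS-hard [16].

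Let $a_{\min}$ and $a_{\max}$ be the smallest and largest of the norms $\|a_e\|$, and put

$$\Gamma=n(2M)^d/a_{\min}^2,\qquad L=\sqrt d\,(2M)^{d+1}a_{\max}. \tag{10}$$

**Lemma 3.1.** *Suppose that Assumption A2 holds. Then $\sup f-\inf f\le\Gamma$ and, for all $X$ and $S$,*

$$f(X+S)\le f(X)+\langle g(X),S\rangle+\tfrac12\langle S,H(X)S\rangle+L\|S\|^3. \tag{11}$$

*Proof.* Since $\phi_e\ge0$, we have $|\hat\phi_e(\xi)|\le\mu_e$. The sum defining $u_e$ has at most $(2M)^d$ terms, each with $1\le\|\xi\|\le\sqrt dM$. Thus $|u_e|\le\mu_e(2M)^d/(4\pi^2)$. Taking traces in (4) gives $\sum_e\mu_e\le n$, and the first assertion follows.

Similarly, the third derivative of $u_e$ along a vector $v$ is at most $\pi\sqrt d\,(2M)^{d+1}\mu_e\|v\|^3$ in absolute value. By (4),

$$\sum_{e\in E}\mu_e\frac{\|S^Ta_e\|^3}{\|a_e\|^2}\le a_{\max}\|S\|\sum_{e\in E}\mu_e\frac{\|S^Ta_e\|^2}{\|a_e\|^2}\le a_{\max}\|S\|^3.$$

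Hence the third derivative of $f$ along $S$ is bounded by $\pi L\|S\|^3$. Taylor's formula gives (11). ∎

**Theorem 3.1.** *Suppose that Assumption A2 holds, and let $\rho_{\max}=\max\{\rho_{\min},2(L+\alpha)\}$. From any $X^0$, Algorithm 3.1 stops at a solution of (1) after at most*

$$\frac\Gamma\alpha\left(\frac{3d\,\rho_{\max}}{1-\theta}\right)^3 \tag{12}$$

*iterations. Each iteration evaluates $f$ at no more than $1+\log_2(\rho_{\max}/\rho_{\min})$ trial points.*

*Proof.* The minimum of (8) is nonpositive. By (11), the test (9) therefore holds whenever $\rho\ge L+\alpha$. Thus $\rho$ never exceeds $\rho_{\max}$, which gives the bound on trial points.

A global minimizer of (8) satisfies $H(X^k)+3\rho\|S\|I\succeq0$ [6, Thm. 3.1]. If the algorithm does not stop at $X^k$, then (7) gives $\lambda_1(H(X^k))\le-(1-\theta)/d$. So the accepted step has $\|S\|\ge(1-\theta)/(3d\rho_{\max})$. The bound (12) follows from (9) and Lemma 3.1. Finally, a point that passes the test at Step 1 solves (1), since $\phi_e\ge1$ on $A_e$. ∎

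## 4. Packing problems.

We first show why the usual penalty admits no result like Theorem 2.1. Consider a rigid molecule with $2d$ atoms at $\pm t\mathbf e_1,\dots,\pm t\mathbf e_d$, where $0<t<1$, and a single atom at $y$ that must stay at distance at least one from them. For an exponent $q\ge2$, the overlap penalty is

$$\psi(y)=\sum_{j=1}^d\Big([1-\|y-t\mathbf e_j\|^2]_+^q+[1-\|y+t\mathbf e_j\|^2]_+^q\Big).$$

We have $\psi(0)>0$, $\nabla\psi(0)=0$, and

$$\nabla^2\psi(0)=4q(1-t^2)^{q-2}\big(2(q-1)t^2-d(1-t^2)\big)I.$$

This matrix is positive definite when $t$ is close to one. So the penalty has a spurious local minimizer, however large the container is.

Now let $K_1,\dots,K_n\subset\mathbb R^d$ be nonempty compact sets, representing molecules in arbitrary fixed orientations. Let $\Omega_i$ be a nonempty open periodic set of permitted positions for the $i$th molecule. No convexity or connectedness is assumed. A *packing* is a choice of $x_i\in\Omega_i$ such that the sets $x_i+K_i+\mathbb Z^d$ are pairwise disjoint. Finding one is problem (1), where the rows of $X$ are the $x_i^T$ and

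$$a_{ij}=\mathbf e_i-\mathbf e_j,\quad A_{ij}=K_j-K_i+\mathbb Z^d\quad(i<j),\qquad a_{0i}=\mathbf e_i,\quad A_{0i}=\mathbb R^d\setminus\Omega_i. \tag{13}$$

The choice $\Omega_i=\mathbb R^d$ corresponds to periodic boundary conditions. Other choices describe walls and obstacles.

**Theorem 4.1.** *Suppose that, for every $J\subseteq\{1,\dots,n\}$ with $\#J\ge2$,*

$$\sum_{i,j\in J,\ i<j}\operatorname{dens}(A_{ij})<\min\Big\{\#J-1,\ \sum_{i\in J}\operatorname{dens}(\Omega_i)\Big\}. \tag{14}$$

*Then a packing exists. Moreover, with the scaling and penalties of Theorem 2.2, every second-order stationary point of $f$ is a packing, and Algorithm 3.1 finds a packing from any initial point.*

*Proof.* By Theorems 2.1, 2.2, and 3.1, it is enough to verify Assumption A1. Regard the indices in (13) as the edges of the complete graph on $\{0,1,\dots,n\}$. Both sides of (2) are additive over the components of $F$, so we may assume that $F$ is connected. Let $J$ be its set of nonzero vertices.

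If $F$ does not meet the vertex $0$, its rank is $\#J-1$, and (14) gives (2). Otherwise its rank is $\#J$, and the sum of its densities is at most

$$\sum_{i,j\in J,\ i<j}\operatorname{dens}(A_{ij})+\sum_{i\in J}\big(1-\operatorname{dens}(\Omega_i)\big).$$

This is less than $\#J$, by (14) if $\#J\ge2$, and because $\operatorname{dens}(\Omega_i)>0$ if $\#J=1$. ∎

**Corollary 4.1.** *Let $D_1,\dots,D_n\subset\mathbb R^d$ be nonempty, bounded, and open. Suppose that, for every $J$ with $\#J\ge2$,*

$$\sum_{i,j\in J,\ i<j}\operatorname{vol}(K_j-K_i)<\sum_{i\in J}\operatorname{vol}(D_i). \tag{15}$$

*Then, after a change of the unit of length, Theorem 4.1 applies and yields points $x_i\in D_i$ such that the sets $x_i+K_i$ are pairwise disjoint.*

*Proof.* Choose the unit so that every $D_i$ has diameter less than one and $\sum_i\operatorname{vol}(D_i)\le1$. Put $\Omega_i=D_i+\mathbb Z^d$. Then $\operatorname{dens}(\Omega_i)=\operatorname{vol}(D_i)$ and $\operatorname{dens}(A_{ij})\le\operatorname{vol}(K_j-K_i)$, so (15) implies (14). Each position in a packing can be moved into $D_i$ by an integer translation, and this preserves disjointness. ∎

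For $n$ translates of one body $K$ with positions in one region $D$, condition (15) reads $(n-1)\operatorname{vol}(K-K)<2\operatorname{vol}(D)$. The volume argument for insertion one at a time needs the same inequality without the factor two. The existence statement in this case is the continuous counterpart of the theorem in [14] mentioned in Section 1.

The bound (12) depends on the scaling. The next theorem identifies a class of mixtures for which the scaling is diagonal and explicit.

**Theorem 4.2.** *Let $\delta,\eta\in(0,1)$ and $m_1,\dots,m_n>0$, and put $m=\sum_im_i$ and $m_{\min}=\min_im_i$. Suppose that the sets in (13) satisfy*

$$\operatorname{dens}(A_{ij}+Q_\delta)\le m_i+m_j,\qquad\operatorname{dens}(A_{0i}+Q_\delta)\le1-m-\eta. \tag{16}$$

*Then, in the variables $\sqrt{m_i}\,x_i$, Assumption A2 holds with $\theta=1-\eta/2$ and penalties of order $M=\lceil d/(\eta\delta)\rceil$. Algorithm 3.1 with $\alpha=\rho_{\min}=1$ finds a packing from any initial point in*

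$$O\big(n\,\eta^{-3}\,m_{\min}^{-3/2}\,(\eta\delta)^{-4d-3}\big) \tag{17}$$

*iterations, where the constant depends only on $d$.*

*Proof.* Lemma 2.1 with $\beta=\eta/2$ gives penalties of order $M$ whose means are at most the right-hand sides of (16) divided by $1-\beta$. In the new variables,

$$a_{0i}=\frac{\mathbf e_i}{\sqrt{m_i}},\qquad a_{ij}=\frac{\mathbf e_i}{\sqrt{m_i}}-\frac{\mathbf e_j}{\sqrt{m_j}},\qquad\|a_{ij}\|^2=\frac{m_i+m_j}{m_im_j}.$$

Let $w=(\sqrt{m_1},\dots,\sqrt{m_n})^T$. Then

$$\sum_{i<j}(m_i+m_j)\frac{a_{ij}a_{ij}^T}{\|a_{ij}\|^2}=\sum_{i<j}(w_j\mathbf e_i-w_i\mathbf e_j)(w_j\mathbf e_i-w_i\mathbf e_j)^T=mI-ww^T.$$

Adding the terms with indices $0i$, we see that the left-hand side of (4) is at most

$$\frac{m+(1-m-\eta)}{1-\eta/2}\,I\preceq(1-\eta/2)I.$$

Since $m<1$, we have $a_{\min}\ge1$. Also, $a_{\max}\le\sqrt{2/m_{\min}}$. Substituting these bounds in (10) and (12) gives (17). ∎

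Let $\kappa_d$ denote the volume of the unit ball of $\mathbb R^d$.

**Corollary 4.2.** *Consider $n$ balls with radii $r_i\in[r,R]$, where $0<r\le R<1/2$. Suppose that, for some $\eta>0$,*

$$2^{d-1}\sum_{i=1}^n\kappa_dr_i^d\le(1-2R)^d-2\eta. \tag{18}$$

*Then Theorem 4.2 applies to the problem of placing the balls disjointly in $[0,1]^d$. For fixed $d$, the number of iterations is bounded by a polynomial in $n$, $1/r$, and $1/\eta$.*

*Proof.* Take $\Omega_i=(r_i,1-r_i)^d+\mathbb Z^d$, and define

$$\delta=\frac{\eta r}{4d^{3/2}},\qquad\bar r_i=\Big(1+\frac\eta{4d}\Big)r_i,\qquad m_i=2^{d-1}\kappa_d\bar r_i^{\,d}.$$

The set $K_j-K_i+Q_\delta$ lies in a ball of radius $\bar r_i+\bar r_j$. By convexity of $t\mapsto t^d$, the volume of this ball is at most $m_i+m_j$. This gives the first inequality in (16).

The left-hand side of (18) is at most one, and $(1+\eta/(4d))^d\le1+\eta/2$. Hence $m\le(1-2R)^d-3\eta/2$. The complement of $A_{0i}+Q_\delta$ has density at least

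$$[1-2R-2\delta]_+^d\ge(1-2R)^d-2d\delta\ge(1-2R)^d-\eta/2\ge m+\eta.$$

This gives the second inequality in (16). Reducing the computed centers modulo $\mathbb Z^d$ places the balls in the cube. ∎

In this corollary, the functions $\chi$ of Lemma 2.1 may be built from periodized indicators of balls and cubes, whose Fourier coefficients are known in closed form. The function $f$ is then an explicit sum of at most $n^2(2M)^d$ trigonometric terms.

## 5. Nowhere-zero flows.

In Section 4 the vectors $a_e$ described differences across the edges of a graph. We now let them describe circulations, and we take $d=1$.

Let $G=(V,E)$ be a finite connected graph with at least two vertices and no loops. Parallel edges are allowed. Orient the edges arbitrarily, and let $B$ be the vertex–edge incidence matrix. For real $r\ge2$, a *circular $r$-flow* is a vector $x\in\mathbb R^E$ such that

$$Bx=0\quad\text{and}\quad1\le|x_e|\le r-1\text{ for all }e\in E.$$

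The *flow index* $\Phi(G)$ is the infimum of the values of $r$ for which such a flow exists [9]. When it is finite, it is attained, by compactness.

For a partition $\mathcal P$ of $V$, let $E(\mathcal P)$ be the set of edges that join different parts. The *strength* of $G$ is

$$s(G)=\min_{\#\mathcal P\ge2}\frac{\#E(\mathcal P)}{\#\mathcal P-1}.$$

**Theorem 5.1.** *For each $e\in E$, let $U_e\subseteq\mathbb R$ be nonempty, open, and periodic. Suppose that*

$$\sum_{e\in E(\mathcal P)}\operatorname{dens}(U_e)>\#\mathcal P-1 \tag{19}$$

*for every partition with at least two parts. Then there is $x\in\mathbb R^E$ such that $Bx=0$ and $x_e\in U_e$ for all $e$.*

*Proof.* By (19), $G$ has no bridge, so $\ker B\ne\{0\}$. Take a matrix whose columns form a basis of $\ker B$, and let $a_e^T$ be its rows. The assertion is that (1) is solvable with $A_e=\mathbb R\setminus U_e$.

Let $F\subseteq E$ be nonempty, and let $c$ be the number of components of $G-F$. The space $\ker B$ has dimension $\#E-\#V+1$. Its subspace of vectors that vanish on $F$ has dimension $\#E-\#F-\#V+c$. Therefore $\operatorname{rk}(F)=\#F-c+1$, and (2) is equivalent to

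$$\sum_{e\in F}\operatorname{dens}(U_e)>c-1.$$

If $c=1$, this holds because the densities are positive. If $c\ge2$, it follows from (19) applied to the partition into the components of $G-F$, since $E(\mathcal P)\subseteq F$. Thus Assumption A1 holds, and Theorem 2.2 applies. ∎

**Theorem 5.2.** *If $s(G)>1$, then*

$$\Phi(G)\le2+\frac2{s(G)-1}. \tag{20}$$

*In particular, if $G$ is $k$-edge-connected with $k\ge3$, then*

$$\Phi(G)<2+\frac4{k-2}. \tag{21}$$

*Proof.* Let $r$ exceed the right-hand side of (20), so that $1-2/r>1/s(G)$. Then the sets $U_e=(1/r,1-1/r)+\mathbb Z$ satisfy (19). Let $x$ be the vector given by Theorem 5.1.

The polytope

$$\{z\in\mathbb R^E\mid Bz=0,\ \lfloor x_e\rfloor\le z_e\le\lceil x_e\rceil\text{ for all }e\}$$

contains $x$. Since $B$ is totally unimodular, it also contains an integer point $z$. For every edge, $1/r<|x_e-z_e|<1-1/r$. Hence $r(x-z)$ is a circular $r$-flow, and (20) follows.

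If $G$ is $k$-edge-connected and $\#\mathcal P\ge2$, then at least $k$ edges leave each part, so $\#E(\mathcal P)\ge k\,\#\mathcal P/2$. Thus $s(G)>k/2$, and (20) implies (21). ∎

**Corollary 5.1.** *Let $p\ge1$ be an integer. If $G$ is $(4p+2)$-ed-connected, or if it has $2p+1$ edge-disjoint spanning trees, then it has a circular $(2+1/p)$-flow. For $p\ge5$, the value $4p+2$ is the least edge-connectivity that guarantees such a flow.*

*Proof.* In both cases $s(G)\ge2p+1$, so (20) applies. A graph has a circular $(2+1/p)$-flow if and only if it has an orientation in which the in-degree and out-degree of every vertex are congruent modulo $2p+1$ [13]. For every $p\ge5$, there are $(4p+1)$-edge-connected graphs with no such orientation [11]. ∎

The inequality (20) is an equality for the Petersen graph, where $s=5/3$ and $\Phi=5$. It is also an equality for the complete graph on $2t+2$ vertices, where $s=t+1$ and $\Phi=2+2/t$ [25].

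For $k=3,4,5,6$, the right-hand side of (21) is $6$, $4$, $10/3$, and $3$, respectively. When $r$ is an integer, total unimodularity turns a circular $r$-flow into an integer one. The cases $k=3,4,6$ thus give the theorems of [24], [12], and [19] mentioned in Section 1; the 6-flow theorem reduces in the standard way to 3-edge-connected graphs. Moreover, for $k=6$ we obtain the strict inequality $\Phi(G)<3$. This was proved in [17] for 8-edge-connected graphs and conjectured there for 6-edge-connected graphs.

There is a dual statement for colorings. The *circular chromatic number* $\chi_c(G)$ is the infimum of the values $r\ge2$ for which some $x\in\mathbb R^V$ satisfies $\operatorname{dist}(x_i-x_j,\mathbb Z)\ge1/r$ on every edge $ij$. Let $\gamma(G)$ be the maximum of $\#E(G')/(\#V(G')-1)$ over the subgraphs $G'$ with at least two vertices.

**Corollary 5.2.** *We have $\chi_c(G)\le2\gamma(G)$. In particular, for every integer $p\ge1$, a planar graph of girth at least $4p+2$ has circular chromatic number less than $2+1/p$.*

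*Proof.* Let $r>2\gamma(G)$. For each edge $ij$, take $a_{ij}=\mathbf e_i-\mathbf e_j$ and $A_{ij}=[-1/r,1/r]+\mathbb Z$. Adding over the components of $F$ gives $\#F\le\gamma(G)\operatorname{rk}(F)$. Hence Assumption A1 holds, and Theorem 2.2 gives the first assertion.

Now let $G$ be planar with girth at least $\ell=4p+2$. By Euler's formula, a subgraph with $h\ge2$ vertices has at most $\max\{h-1,\ \ell(h-2)/(\ell-2)\}$ edges. So $\gamma(G)<\ell/(\ell-2)=1+1/(2p)$. ∎

Such a planar graph therefore has a homomorphism to the cycle of length $2p+1$ [27]. The case $p=2$ of this last statement is due to Dvořák and Postle [7]. The planar case of Jaeger's conjecture predicts that girth $4p$ is enough.

## 6. Conclusions.

Under the rank condition (2), the avoidance problem (1) can be solved by local minimization. Every second-order stationary point of the function (5) is a solution, and Algorithm 3.1 finds a solution from any initial point. For the problem that motivated [5], this gives a guarantee of global success in an explicit range of densities. For graphs, it gives the edge-connectivity that forces a circular $(2+1/p)$-flow, exactly for $p\ge5$.

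The results have limits. The orientations of the molecules are held fixed, and nothing is claimed at densities where (14) fails. Proposition 2.1 shows that the rank condition is sharp for general forbidden sets, but not that $2^{1-d}$ is the best threshold for balls. The polynomial bound (17) uses an explicit scaling. For the general scaling of Lemma 2.2, and hence for the flows of Section 5, we have proved finite termination but no polynomial bound.

The estimates of Section 3 are crude, and we have made no numerical experiments. The function (5) has long-range interactions of electrostatic type, so an implementation would need fast summation. It remains to be seen how far beyond the proved threshold local minimization of this function continues to succeed.
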